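# Optimal signal strength for the strong oracle property in quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse least squares, folded concave penalization reproduces the oracle estimator as soon as the nonzero coefficients are of order $\sqrt{\log p/n}$. We show that sparse quantile regression obeys a different law, and we determine it up to powers of $\log n$. With $s$ active variables, the optimal signal strength is $\sqrt{\log p/n}+s/n$ for Lipschitz error densities. For densities that are only bounded, it is $\sqrt{\log p/n}+\sqrt{s/n}$ in the worst case over well-conditioned designs. Above these levels, the local linear approximation algorithm with the ordinary check loss returns the oracle estimator exactly, whenever $s\log p$ is a small fraction of $n$. Below them, no procedure recovers the support. The upper bounds rest on an exact exponential identity for regression quantiles, valid for every design. The identity also gives asymptotic normality of quantile regression with nearly $\sqrt n$ covariates, and beyond that dimension no estimator is uniformly root-$n$ consistent.

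## 1. Introduction

Folded concave penalties such as the SCAD [Fan and Li (2001)] and the MCP [C.-H. Zhang (2010)] can reproduce the estimator that one would compute if the true support were known. An estimator that equals this oracle estimator with probability tending to one has the strong oracle property. Fan, Xue and Zou (2014) established this property for a computable solution. They showed that one step of the local linear approximation (LLA) algorithm of Zou and Li (2008) returns the oracle estimator, provided that the initial estimator is accurate in the maximum norm and the oracle estimator is regular. Their theory applies to any convex loss. How large the nonzero coefficients must be is left to each model.

For least squares the answer is known. A signal of order $\sqrt{\log p/n}$ is necessary [Wainwright (2009)]. For well-conditioned designs with $s\log p\ll n$, it is also sufficient after $O(\log s)$ LLA iterations [T. Zhang (2013), Fan et al. (2018)]. See Loh and Wainwright (2017) for other smooth losses.

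Quantile regression is much less well understood, because its loss is piecewise linear and its oracle estimator has no explicit form. Penalized versions were studied by Belloni and Chernozhukov (2011) and Wang, Wu and Li (2012). The quantile regression result of Fan, Xue and Zou (2014) needs a signal larger than both $s\sqrt{\log n/n}$ and $\sqrt{s\log p/n}$. The closest later work is Tan, Wang and Zhou (2022). They reach $\sqrt{\log p/n}$ for Lipschitz densities by smoothing the loss, and hence the oracle, with a sample size of order $s^{8/3}$ up to logarithms. Similar restrictions appear in the theory of the oracle itself. The general asymptotic normality results known to us need $n\gg s^3$ up to logarithms [Welsh (1989), He and Shao (2000)], or $n\gg s^{8/3}$ after smoothing [He et al. (2023)]. The exponent 2 is known for the special design of fixed-effects panels [Galvao, Gu and Volgushev (2020)].

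In this paper we find out which of these restrictions are real. Up to powers of $\log n$, the signal strength that is necessary and sufficient for the strong oracle property is

$$
\sqrt{\frac{\log p}{n}}+\frac sn\quad\text{for Lipschitz densities},\qquad
\sqrt{\frac{\log p}{n}}+\sqrt{\frac sn}\quad\text{for bounded densities}.
$$

The unsmoothed LLA algorithm attains both levels throughout the range $s\log p\le cn$. The first lower bound holds for ordinary random designs. The second holds for a well-conditioned grouped design, under exactly the density assumption of Fan, Xue and Zou (2014). Both apply to all procedures, regardless of computing time. Thus the least squares rate survives in quantile regression up to $s\approx\sqrt n$ for Lipschitz densities, and no further.

Our main tool says that fitted regression quantiles behave as if they were independent of the data, up to the contribution of $s$ observations. We obtain it by a proportional odds change of measure in the finite-sample distribution formula of Koenker and Bassett (1978). Portnoy (2012) used that formula for refined approximations in fixed dimension. Errors of order $s/n$ in the coverage of fitted quantiles appear in Bai et al. (2021) and Gibbs, Cherian and Candès (2025). Our iteration argument follows T. Zhang (2013) and Fan et al. (2018), once a substitute for strong convexity is available. The lower bounds use oscillating densities, as in deconvolution [Fan (1991)], and the smoothing of lattices by Gaussian noise [Micciancio and Regev (2007)].

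For a vector $v$, we write $\|v\|_{\max}$ and $\|v\|_{\min}$ for its largest and smallest absolute entries, and $\|v\|_{(s)}$ for the sum of its $s$ largest absolute entries. The design $X\in\mathbb R^{n\times p}$ has rows $x_i'$ and columns $x_{(j)}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Throughout, $p\ge n\ge3$ and $\lambda_0=\sqrt{\log p/n}$.

## 2. Main results

Consider the model $y_i=x_i'\beta^\star+\varepsilon_i$, $i=1,\dots,n$, with a fixed design. The support of $\beta^\star$ is $\mathcal A$, and $s=|\mathcal A|\ge1$. Fix $\tau\in(0,1)$ and let

$$
\ell_n(\beta)=\frac1n\sum_i\rho_\tau(y_i-x_i'\beta),\qquad \rho_\tau(u)=u(\tau-1\{u\le0\}).
$$

The oracle estimator $\hat\beta^{\rm or}$ minimizes $\ell_n$ subject to $\beta_{\mathcal A^c}=0$. In every minimization, ties are broken by taking the lexicographically smallest solution. Let $F_i$ be the distribution function of $\varepsilon_i$, and put

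$$
\Delta=\hat\beta^{\rm or}-\beta^\star,\qquad I_i=1\{\varepsilon_i\le x_i'\Delta\},\qquad Q_i=F_i(x_i'\Delta),\qquad \hat h=\{i:\varepsilon_i=x_i'\Delta\}.
$$

If $\Delta$ came from an independent sample, the $I_i$ would be conditionally independent Bernoulli variables with means $Q_i$. Our first theorem gives the exact correction for using the same sample.

**Theorem 1.** *Suppose that $X_{\mathcal A}$ has rank $s$ and that the errors are independent with arbitrary continuous distribution functions $F_i$. For a fixed $\alpha\in\mathbb R^n$, let $D_i=1-Q_i+e^{\alpha_i}Q_i$. Then*

$$
E\Bigg[\prod_{i=1}^n\frac{e^{\alpha_iI_i}}{D_i}\prod_{i\in\hat h}\frac1{D_i}\Bigg]=1. \tag{1}
$$

*Consequently, for every $t>0$,*

$$
\Pr\Big(\Big|\sum_i\alpha_i(I_i-Q_i)\Big|>\|\alpha\|_{(s)}+\|\alpha\|_2\sqrt{t/2}\Big)\le2e^{-t}. \tag{2}
$$

**Remark 1.** Inequality (2) is Hoeffding's inequality, with its usual constant, shifted by $\|\alpha\|_{(s)}$. For bounded weights the dimension costs $O(s)$, whereas a bound that is uniform over all coefficient vectors costs $\sqrt{ns}$.

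The remaining results use the following conditions.

**(A1)** The errors are independent with densities $f_i$, $F_i(0)=\tau$, and $0<f_{\min}\le f_i\le f_{\max}$ on $[-u_0,u_0]$.

**(A2)** Each $f_i$ is Lipschitz on $\mathbb R$ with constant $L$.

**(C1)** We have $s\log p\le c_0n$. For some $\kappa\in(0,1]$ and all $v$ with $\lambda_0\|v\|_1\le\kappa\|v\|_2$,

$$
\kappa\|v\|_2\le n^{-1}\|Xv\|_1\le n^{-1/2}\|Xv\|_2\le\kappa^{-1}\|v\|_2 .
$$

Condition (A1) is the error assumption of Fan, Xue and Zou (2014). Condition (C1) is a restricted eigenvalue condition with the lower bound taken in the $\ell_1$ norm. The letters $c$ and $C$ denote positive constants that depend only on $\tau,u_0,f_{\min},f_{\max},\kappa$ and, under (A2), on $L$. The constant $c_0$ is of the same kind and is sufficiently small. In particular, (C1) covers all $(s+1)$-sparse vectors and forces $n$ to be large.

Let $M\ge1$ be the smallest number such that

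$$
\sum_{i\in T}(x_i'v)^2\le M^2s\|v\|_2^2
$$

for every set $T$ of $s$ rows and every $v$ with at most one nonzero entry outside $\mathcal A$. Section 3.1 bounds $M$ for random designs. Define

$$
\lambda_\star=\lambda_0+\sqrt{s/n}\quad\text{under (A1)},\qquad
\lambda_\star=\lambda_0+Ms/n\quad\text{under (A1) and (A2)}.
$$

By optimality of the oracle estimator, there is a vector $\zeta$ with $X_{\mathcal A}'\zeta=0$, where $\zeta_i=\tau-I_i$ for $i\notin\hat h$ and $\zeta_i\in[\tau-1,\tau]$ for $i\in\hat h$. Then $g=-X'\zeta/n$ is a subgradient of $\ell_n$ at $\hat\beta^{\rm or}$, and $g_{\mathcal A}=0$. The next theorem controls the two quantities that define regularity of the oracle.

**Theorem 2.** *Assume (A1) and (C1), with or without (A2). With probability at least $1-2p^{-1}-2p^{-2}$,*

$$
\|\Delta\|_2\le C\sqrt{(s+\log p)/n},\qquad \|\Delta\|_{\max}\le C\lambda_\star,\qquad \|g\|_{\max}\le C\lambda_\star .
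$$

Now let $P_\lambda$ be the SCAD or the MCP with concavity parameter $a>2$. We use only the properties

$$
0\le P_\lambda'\le\lambda,\qquad P'_\lambda\ge\lambda/2\ \text{ on }[0,a\lambda/2],\qquad P_\lambda'=0\ \text{ on }[a\lambda,\infty). \tag{3}
$$

**Algorithm 1 (LLA for the check loss).**

1. Let $\hat\beta^{(0)}$ minimize $\ell_n(\beta)+\lambda_{\rm lasso}\|\beta\|_1$, where $\lambda_{\rm lasso}=4\lambda_0/\kappa$.
2. For $m=1,2,\dots$, let $\hat\beta^{(m)}$ minimize $\ell_n(\beta)+\sum_jP_\lambda'(|\hat\beta_j^{(m-1)}|)\,|\beta_j|$.

**Theorem 3.** *Assume (A1) and (C1), with or without (A2). Suppose that $a\ge C$, $\lambda\ge C\lambda_\star$ and $\|\beta^\star_{\mathcal A}\|_{\min}\ge2a\lambda$. With probability at least $1-3/p$,*

$$
\hat\beta^{(m)}=\hat\beta^{\rm or}\qquad\text{for all }m\ge2+\tfrac12\log_2s .
$$

The limit law of the LLA estimator is therefore that of the oracle. Let $\Sigma=n^{-1}\sum_ix_ix_i'$ and $H=n^{-1}\sum_if_i(0)x_ix_i'$.

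**Theorem 4.** *Assume (A1), (A2), (C1) and $Ms=o(\sqrt n)$. For any sequence of unit vectors $u\in\mathbb R^s$,*

$$
\frac{\sqrt n\,u'\Delta_{\mathcal A}}{\{\tau(1-\tau)\,u'H_{\mathcal{AA}}^{-1}\Sigma_{\mathcal{AA}}H_{\mathcal{AA}}^{-1}u\}^{1/2}}\ \longrightarrow\ N(0,1)\quad\text{in distribution.}
$$

We turn to necessity. Let $q=\Phi^{-1}(\tau)$. In the lower bounds, (A1) and (A2) are taken with $u_0=f_{\max}=L=1$ and $f_{\min}=\phi(|q|+2)/2$.

Given a design and a class of errors, call a signal strength $b$ *insufficient* if every selector $\hat{\mathcal A}$ has $\Pr(\hat{\mathcal A}\ne\mathcal A)\ge1/3$ in some model with $|\mathcal A|\le s$ and $\|\beta^\star_{\mathcal A}\|_{\min}\ge b$. The oracle estimator has support $\mathcal A$ almost surely. Hence no estimator has the strong oracle property at an insufficient signal strength.

Let $\Pi$ be the orthogonal projection onto the span of the first $s-1$ columns of $X$. The next condition says that small sets of observations have leverage of at least the average order $s/n$.

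**(C2)** $\|\Pi k\|_2^2\ge\kappa(s/n)\|k\|_2^2$ for all $k\in\mathbb R^n$ with at most $\kappa s/\log n$ nonzero entries.

**Theorem 5.** *Let $s\ge2$, let $X$ be any design satisfying (C1) and (C2), and put $B=\|x_{(s)}\|_{\max}$. For errors satisfying (A1) and (A2), the signal strength*

$$
c\Big(\lambda_0+\frac{s}{Bn\log n}\Big)
$$

*is insufficient. Moreover, for every estimator $\hat\beta_s$ there is such a model, with $\mathcal A\subset\{1,\dots,s\}$, in which $|\hat\beta_s-\beta_s^\star|\ge cs/(Bn\log n)$ with probability at least $1/3$.*

**Remark 2.** The last statement concerns $s$ known columns. The term $s/n$ is therefore not a cost of searching among $p$ variables, and no bias correction of the oracle estimator can remove it.

## 3. Theoretical examples

### 3.1. Random designs with Lipschitz densities

Here we apply the theorems conditionally on the design, so the error laws may depend on the covariates.

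**Lemma 1.** *Let the entries of $X$ be independent random signs, or independent standard normal variables, and let $s\ge2$ and $s\log p\le c_0n$. With probability tending to one, (C1) and (C2) hold with an absolute constant $\kappa$, and $M^2\le C(\log n+s^{-1}\log p)$.*

Since $\sqrt{s\log p}/n\le\lambda_0$, Theorems 3–5 give the following.

**Corollary 1.** *Consider the random sign design of Lemma 1, with errors satisfying (A1) and (A2).*

*(a) Algorithm 1, suitably tuned, has the strong oracle property when $\|\beta_{\mathcal A}^\star\|_{\min}\ge C(\lambda_0+s\sqrt{\log n}/n)$.*

*(b) With probability tending to one over the design, the signal strength $c\{\lambda_0+s/(n\log n)\}$ is insufficient.*

*(c) The oracle estimator is asymptotically normal if $s^2\log n+s\log p=o(n)$. If $s/(\sqrt n\log n)\to\infty$, no estimator of $\beta^\star_s$ is uniformly root-$n$ consistent.*

For example, let $p$ be polynomial in $n$ and $s=n^\vartheta$ with $0<\vartheta<1$. The optimal signal strength is then $n^{-\min(1/2,\,1-\vartheta)+o(1)}$, while for least squares it is $n^{-1/2+o(1)}$ for every $\vartheta$. Gaussian designs give the same exponents, because $B=O_P(\sqrt{\log n})$.

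### 3.2. A grouped design with bounded densities

Under (A1) alone, Theorem 3 requires a signal of order $\lambda_0+\sqrt{s/n}$. In least squares, a factor $\sqrt s$ in such a condition comes from bounding the maximum norm by the $\ell_2$ norm, and it can be removed. Here it cannot.

**Theorem 6.** *Let $s\ge2$ and $s\log p\le c_0n$. There is a design with entries in $\{-1,0,1\}$, satisfying (C1) with an absolute constant $\kappa$, for which the signal strength*

$$
c\Big(\lambda_0+\sqrt{\frac{s}{n\log n}}\Big)
$$

*is insufficient for errors satisfying (A1).*

**Remark 3.** The second terms of our upper and lower bounds differ by $(\log n)^{3/2}$ in Corollary 1 and by $(\log n)^{1/2}$ in Theorem 6. We do not determine these logarithmic factors. Theorem 6 is a worst-case statement over designs, and we do not claim it for the designs of Lemma 1.

## 4. Technical proofs

We use symmetrization, the contraction principle and Hoeffding's lemma in their standard forms; see Boucheron, Lugosi and Massart (2013). We also use a consequence of the Cauchy–Schwarz inequality:

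$$
\sum_i(t_i)_+\ge An\ \text{ and }\ \sum_it_i^2\le K^2n\quad\text{imply}\quad\#\{i:t_i\ge A/2\}\ge \frac{A^2n}{4K^2}. \tag{4}
$$

### 4.1. Proof of Theorem 1

Let $Z=X_{\mathcal A}$ have rows $z_i'$. Then $\Delta_{\mathcal A}$ is the lexicographically smallest minimizer of the coercive function $\delta\mapsto\sum_i\rho_\tau(\varepsilon_i-z_i'\delta)$. Call a set $h$ of $s$ rows a basis if $Z_h$ is invertible, and put $\delta_h=Z_h^{-1}\varepsilon_h$.

The rows with zero residual at $\Delta_{\mathcal A}$ span $\mathbb R^s$. Otherwise the objective would be affine, hence constant, on a short segment centered at $\Delta_{\mathcal A}$, and one endpoint would be lexicographically smaller. By independence and continuity, almost surely $\varepsilon_i\ne z_i'\delta_h$ for every basis $h$ and every $i\notin h$. Thus $\hat h$ is almost surely a basis, and it is the only basis with $\delta_h=\Delta_{\mathcal A}$.

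Fix a basis $h$ and let $e_i=1\{\varepsilon_i\le z_i'\delta_h\}$ for $i\notin h$. For small $v$, the increment of the objective from $\delta_h$ to $\delta_h+v$ is

$$
\sum_{i\in h}\rho_\tau(-z_i'v)+\sum_{i\notin h}(e_i-\tau)z_i'v .
$$

By convexity, $\hat h=h$ if and only if this function is nonnegative for all $v$ and positive for all lexicographically negative $v$. That property depends only on $h$ and $e$. Hence there is a deterministic set $\mathcal S_h$ such that, almost surely,

$$
\hat h=h\quad\text{if and only if}\quad e\in\mathcal S_h . \tag{5}
$$

This argument is valid for any continuous error distribution functions $G_i$. Conditioning on $\varepsilon_h$ and summing the probabilities of the events (5) gives

$$
\sum_h\sum_{e\in\mathcal S_h}\int\prod_{i\notin h}G_i(z_i'\delta_h)^{e_i}\{1-G_i(z_i'\delta_h)\}^{1-e_i}\prod_{i\in h}dG_i(\varepsilon_i)=1. \tag{6}
$$

When $G_i=F_i$, the measure in (6) is the joint law of $\hat h$, $\varepsilon_{\hat h}$ and $(I_i)$. Now take the continuous distribution functions

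$$
G_i=\frac{e^{\alpha_i}F_i}{1-F_i+e^{\alpha_i}F_i}.
$$

They satisfy

$$
1-G_i=\frac{1-F_i}{1-F_i+e^{\alpha_i}F_i},\qquad
dG_i=\frac{e^{\alpha_i}\,dF_i}{(1-F_i+e^{\alpha_i}F_i)^2}.
$$

Relative to the case $G_i=F_i$, an index outside $h$ contributes the factor $e^{\alpha_iI_i}/D_i$. An index in $h$ has $I_i=1$ and contributes $e^{\alpha_i}/D_i^2$. So (6) becomes (1).

Hoeffding's lemma gives $\log D_i\le\alpha_iQ_i+\alpha_i^2/8$. Also $D_i\le e^{|\alpha_i|}$ and $|\hat h|=s$. Applying (1) to $\pm\theta\alpha$ with $\theta>0$, we get

$$
E\exp\Big\{\pm\theta\sum_i\alpha_i(I_i-Q_i)\Big\}\le\exp\{\theta\|\alpha\|_{(s)}+\theta^2\|\alpha\|_2^2/8\}.
$$

Chernoff's bound now gives (2). ∎

### 4.2. Proof of Theorem 2

Put $d_i=Q_i-\tau$. The numbers $\zeta_i+d_i$ and $Q_i-I_i$ agree outside $\hat h$ and differ by at most one on $\hat h$. By (2), for each fixed $\alpha$, with probability at least $1-2e^{-t}$,

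$$
|\alpha'(\zeta+d)|\le2\|\alpha\|_{(s)}+\|\alpha\|_2\sqrt{t/2}. \tag{7}
$$

By (A1), $d_i$ has the sign of $x_i'\Delta$, and

$$
f_{\min}\min(|x_i'\Delta|,u_0)\le|d_i|\le C|x_i'\Delta|.
$$

*The $\ell_2$ error.* Apply (7) to $\alpha=X_{\mathcal A}v$ for all $v$ in a $1/2$-net of the unit sphere with at most $5^s$ points. We have $\alpha'\zeta=0$ and $\|\alpha\|_{(s)}\le\sqrt s\|\alpha\|_2\le C\sqrt{ns}$. Hence $\|X_{\mathcal A}'d\|_2\le C\sqrt{n(s+t)}$ with probability at least $1-2e^{-t}$.

By (C1) and (4), at least $\kappa^4n/4$ indices have $|x_i'\Delta|\ge\kappa\|\Delta\|_2/2$. Therefore $\Delta'X'd\ge cn\|\Delta\|_2\min(\|\Delta\|_2,1)$. Combining the two bounds, for $s+t\le cn$,

$$
\Pr\big(\|\Delta\|_2>C\sqrt{(s+t)/n}\big)\le2e^{-t}. \tag{8}
$$

We take $t=2\log p$ in the rest of this proof.

*Bounded densities.* Apply (7) to the $p$ columns of $X$. Since $|x_{(j)}'d|\le Cn\|\Delta\|_2$, both $\|g\|_{\max}$ and $\|\Delta\|_{\max}$ are at most $C\sqrt{(s+\log p)/n}$. This proves the theorem under (A1). It also proves it under (A2) when $s\le\log p$.

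*Lipschitz densities with $s>\log p$.* Write $d_i=f_i(0)x_i'\Delta+\nu_i$, so that $|\nu_i|\le C\min(|x_i'\Delta|,|x_i'\Delta|^2)$. Let $\alpha=Xv$, where $\|v\|_2\le C$ and $v$ has at most one nonzero entry outside $\mathcal A$. Let $T$ index the $s$ largest $|\alpha_i|$. The definition of $M$ gives

$$
\|\alpha_T\|_2\le CM\sqrt s,\qquad\|\alpha\|_{(s)}\le CMs,\qquad\max_{i\notin T}|\alpha_i|\le CM. \tag{9}
$$

Using the linear bound on $\nu_i$ in $T$ and the quadratic bound outside $T$,

$$
|\alpha'\nu|\le CM\sqrt s\,\|X\Delta\|_2+CM\|X\Delta\|_2^2\le CM(s+n\|\Delta\|_2^2). \tag{10}
$$

By (7)–(10),

$$
|v'(H\Delta-g)|=n^{-1}|\alpha'(\zeta+d-\nu)|\le C(\lambda_0+Ms/n).
$$

We apply this to $p$ deterministic vectors $v$.

- For $j\in\mathcal A$, let $v_{\mathcal A}$ be the $j$th column of $H_{\mathcal{AA}}^{-1}$ and let $v_{\mathcal A^c}=0$. The left side is $|\Delta_j|$.
- For $j\notin\mathcal A$, let $v_j=1$ and $v_{\mathcal A}=-H_{\mathcal{AA}}^{-1}H_{\mathcal Aj}$, with all other entries zero. The left side is $|g_j|$.

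These vectors have bounded norm, because $H_{\mathcal{AA}}\succeq f_{\min}\kappa^2I$ and $\|H_{\mathcal Aj}\|_2\le f_{\max}/\kappa^2$. A union bound completes the proof. ∎

### 4.3. Proof of Theorem 3

We first show that $\ell_n$ grows quadratically at all distances above the order $(s+\log p)/n$. The base point $b$ is either $\hat\beta^{\rm or}$ or $\beta^\star$. For $b=\hat\beta^{\rm or}$, take $\zeta$ and $g$ as above and $h=\hat h$. For $b=\beta^\star$, take $\zeta_i=\tau-1\{\varepsilon_i\le0\}$, $g=-X'\zeta/n$ and $h=\varnothing$.

**Lemma 2.** *There are constants $r_0,c_1,C_1$ such that, for either base point, the following holds with probability at least $1-p^{-2}$. If $\|b-\beta^\star\|_2\le r_0$, then*

$$
\ell_n(b+v)-\ell_n(b)>c_1r^2
$$

*for every dyadic radius $r=2^{-k}r_0\ge C_1(s+\log p)/n$, $k=0,1,\dots$, and every $v$ with*

$$
\|v\|_2=r,\qquad\lambda_0\|v_{\mathcal A^c}\|_1\le c_1r^2,\qquad|g'v|\le c_1r^2. \tag{11}
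$$

*Proof.* Let $R_i=y_i-x_i'b$. Condition on $h$, $\varepsilon_h$ and the signs of the remaining residuals. This fixes $b$, $\zeta$ and $g$. By (5), the errors outside $h$ are conditionally independent, and each has its original law restricted to one side of $x_i'(b-\beta^\star)$. For $b=\beta^\star$ this is immediate. Assume that $\|b-\beta^\star\|_2\le r_0$.

Fix $r$ and let $v$ satisfy (11). For small $c_0$ and $r_0$ we have $\lambda_0\|v\|_1\le(\lambda_0\sqrt s+c_1r)r\le\kappa r$, so (C1) applies. Put $t_i=\operatorname{sign}(\zeta_i)x_i'v$, with $\operatorname{sign}(0)=1$, and $\tau_0=\min(\tau,1-\tau)$. Then

$$
2\sum_i|\zeta_i|(t_i)_+=\sum_i|\zeta_i||t_i|-ng'v\ \ge\ \tau_0\Big(\kappa nr-\frac{\sqrt{sn}\,r}{\kappa}\Big)-c_1nr^2\ \ge\ \frac{\tau_0\kappa nr}2 .
$$

By (4), at least $2\theta n$ indices have $t_i\ge2\theta r$, where $\theta=\tau_0^2\kappa^4/128$.

Let $N=\{i\notin h:|x_i'(b-\beta^\star)|\le u_0/2\}$. Its complement has at most $s+4nr_0^2/(\kappa u_0)^2\le\theta n$ elements. Hence at least $\theta n$ indices in $N$ have $t_i\ge2\theta r$.

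Set $\varrho=\theta r$, which is at most $u_0/2$ for small $r_0$, and set $\mu=f_{\min}\varrho$. For $i\in N$, the conditional probability that $|R_i|\le\varrho$ is at least $\mu$. By independent thinning, there are independent Bernoulli$(\mu)$ variables $\xi_i$, $i\in N$, such that $\xi_i=1$ implies $|R_i|\le\varrho$.

The quantity $\rho_\tau(R_i-x_i'v)-\rho_\tau(R_i)+\zeta_ix_i'v$ is nonnegative for all $i$, and it equals $(t_i-|R_i|)_+$ for $i\notin h$. With $\varphi(t)=\min\{(t-\varrho)_+,\varrho\}$, it follows that

$$
\ell_n(b+v)-\ell_n(b)-g'v\ \ge\ \frac1n\sum_{i\in N}\xi_i\varphi(t_i)\ \ge\ \theta\mu\varrho-S, \tag{12}
$$

where $S$ is the supremum of $n^{-1}|\sum_{i\in N}(\xi_i-\mu)\varphi(t_i)|$ over all $v$ satisfying (11).

Let $U=\sum_{i\in N}\sigma_i\xi_ix_i$, with independent random signs $\sigma_i$. Symmetrization and contraction give

$$
ES\le\frac Cn\Big(rE\|U_{\mathcal A}\|_2+\frac{c_1r^2}{\lambda_0}E\|U\|_{\max}\Big)\le C\big(r\sqrt{\mu s/n}+c_1r^2\big).
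$$

Since $\theta\mu\varrho=f_{\min}\theta^3r^2$, this is at most $\theta\mu\varrho/8$ when $c_1$ is small and $C_1$ is large.

The summands of $S$ are bounded by $\varrho$ and have variance at most $\mu\varrho^2$. Talagrand's inequality for independent summands [Klein and Rio (2005)] gives

$$
S\le2ES+C\big(\varrho\sqrt{\mu t/n}+\varrho t/n\big)
$$

with probability at least $1-e^{-t}$. Taking $t=cn\mu$ yields $S\le\theta\mu\varrho/2$, except with probability $e^{-cnr}$. For large $C_1$, these exceptional probabilities sum to at most $p^{-2}$ over the dyadic radii. The lemma follows from (11) and (12) once $c_1<f_{\min}\theta^3/4$. ∎

We now work on the events of Theorem 2 and of Lemma 2 for both base points. We also require the subgradient at $\beta^\star$ to have maximum norm at most $\lambda_{\rm lasso}/2$. By Hoeffding's inequality, this fails with probability at most $2p^{-7}$. The total exceptional probability is at most $3/p$.

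*The initial estimator.* Suppose that $\|\hat\beta^{(0)}-\beta^\star\|_2>r$. By convexity there is a $v$ with $\|v\|_2=r$ and

$$
-\tfrac12\lambda_{\rm lasso}\|v\|_1\le\ell_n(\beta^\star+v)-\ell_n(\beta^\star)\le\lambda_{\rm lasso}(\|v_{\mathcal A}\|_1-\|v_{\mathcal A^c}\|_1).
$$

Thus $\|v\|_1\le4\sqrt s\,r$. The loss increment and the last two quantities in (11) are then at most $C\sqrt s\lambda_0r$. Choose a dyadic $r$ within a factor two of a sufficiently large constant times $\sqrt s\lambda_0$. For small $c_0$, this radius lies in the range of Lemma 2, and we have a contradiction. Together with Theorem 2, this gives

$$
\|\hat\beta^{(0)}-\hat\beta^{\rm or}\|_2\le R
$$

for a dyadic radius $R\le C\sqrt s\lambda_0\le\sqrt s\,a\lambda/2$.

*Each iteration halves the distance.* From now on $b=\hat\beta^{\rm or}$. Theorem 2 gives $\|g\|_{\max}\le\lambda/4$ and $\|b_{\mathcal A}\|_{\min}\ge3a\lambda/2$. Let $w_j$ be the weights at iteration $m$, and let

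$$
\mathcal E=\{j:|\hat\beta_j^{(m-1)}-b_j|>a\lambda/2\}.
$$

By (3), $w_j=0$ on $\mathcal A\setminus\mathcal E$ and $w_j\ge\lambda/2$ on $\mathcal A^c\setminus\mathcal E$. Hence

$$
\sum_jw_j(|b_j+v_j|-|b_j|)\ge\tfrac\lambda2\|v_{\mathcal A^c}\|_1-\lambda\|v_{\mathcal E}\|_1. \tag{13}
$$

Suppose that $\|\hat\beta^{(m-1)}-b\|_2\le2r$ for a dyadic $r>a\lambda/4$. This $r$ is in the range of Lemma 2, because $\lambda_\star\ge(s+\log p)/n$. Also $|\mathcal E|^{1/2}\le4r/(a\lambda)$.

If some minimizer at iteration $m$ were farther than $r$ from $b$, then convexity and (13) would give a $v$ with $\|v\|_2=r$ and

$$
\ell_n(b+v)-\ell_n(b)+\tfrac\lambda2\|v_{\mathcal A^c}\|_1\le4r^2/a .
$$

The loss increment is at least $g'v$, and $|g'v|\le\lambda\|v_{\mathcal A^c}\|_1/4$. Therefore $\lambda\|v_{\mathcal A^c}\|_1\le16r^2/a$. If $a\ge16/c_1$, then $v$ satisfies (11) and has loss increment at most $c_1r^2$, contrary to Lemma 2. So $\|\hat\beta^{(m)}-b\|_2\le r$.

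*Exact termination.* After at most $\lceil\frac12\log_2s\rceil$ iterations, the distance to $b$ is at most $a\lambda/2$, and then $\mathcal E$ is empty. The last step is the argument of Fan, Xue and Zou (2014). By (13), the objective at $b+v$ exceeds its value at $b$ by at least $\lambda\|v_{\mathcal A^c}\|_1/4$. All minimizers therefore vanish outside $\mathcal A$. The weights on $\mathcal A$ are zero, so these minimizers are exactly those of the oracle problem, and the tie-breaking rule returns $b$. The set $\mathcal E$ stays empty afterwards. ∎

### 4.4. Proof of Theorem 4

Let $\alpha=X_{\mathcal A}H_{\mathcal{AA}}^{-1}u$. Then $\|\alpha\|_2\asymp\sqrt n$ and (9) holds, so $\|\alpha\|_{\max}\le\|\alpha\|_{(s)}=o(\sqrt n)$. By (8), $\|\Delta\|_2=O_P(\sqrt{s/n})$.

Let $I_i^0=1\{\varepsilon_i\le0\}$. Given $(I_i^0)$, the errors are independent with the continuous distribution functions

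$$
F_i^0=I_i^0+(F_i-\tau)+(\tau-I_i^0)\psi_i,\qquad\text{where }\ \psi_i=\frac{(F_i-\tau)_+}{1-\tau}+\frac{(\tau-F_i)_+}{\tau}. \tag{14}
$$

Condition (A2) implies $f_i\le\sqrt L$. Hence $\psi_i$ is Lipschitz with constant $C$, and $\psi_i(0)=0$.

Put $Q_i^0=F_i^0(x_i'\Delta)$. Since $Q_i^0(1-Q_i^0)\le|Q_i^0-I_i^0|\le\min(1,C|x_i'\Delta|)$, the bounds (9) give

$$
V:=\sum_i\alpha_i^2Q_i^0(1-Q_i^0)\le CM^2s+CM\|\alpha\|_2\|X\Delta\|_2=o_P(n).
$$

Fix $K>0$ and apply (1), conditionally on $(I_i^0)$, to $\pm K\alpha/\sqrt n$. Use the inequality $\log(1-Q+Qe^x)\le Qx+Q(1-Q)x^2$ for $|x|\le1$. By Markov's inequality, for large $n$,

$$
\Big|\sum_i\alpha_i(I_i-Q_i^0)\Big|\le KV/\sqrt n+\|\alpha\|_{(s)}+\sqrt{n/K}
$$

with probability at least $1-2e^{-\sqrt K}$. As $K$ is arbitrary, the left side is $o_P(\sqrt n)$.

Since $\alpha'\zeta=0$, we also have $|\sum_i\alpha_i(I_i-\tau)|\le\|\alpha\|_{(s)}$. Therefore (14) yields

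$$
\sum_i\alpha_i(\tau-I_i^0)=\alpha'd+\sum_i\alpha_i(\tau-I_i^0)\psi_i(x_i'\Delta)+o_P(\sqrt n).
$$

By (10), $\alpha'd=nu'\Delta_{\mathcal A}+O_P(Ms)$. In the last sum, the indices in $T$ contribute at most $CM\sqrt s\|X\Delta\|_2=O_P(Ms)$. For the other indices, symmetrization and contraction give

$$
E\sup_{v_{\mathcal A^c}=0,\ \|v\|_2\le r}\Big|\sum_{i\notin T}\alpha_i(\tau-I_i^0)\psi_i(x_i'v)\Big|\le CMr\sqrt{ns},
$$

so they also contribute $O_P(Ms)$. We conclude that

$$
\sqrt n\,u'\Delta_{\mathcal A}=n^{-1/2}\sum_i\alpha_i(\tau-I_i^0)+o_P(1).
$$

Lindeberg's theorem applies because $\|\alpha\|_{\max}=o(\|\alpha\|_2)$. ∎

### 4.5. Proof of Theorem 5

It suffices to treat the two terms separately. For the first, take normal errors and the $p$ models with a single nonzero coefficient, equal to $c\lambda_0$. Their pairwise Kullback–Leibler divergences are at most $2c^2\kappa^{-2}\log p$, so Fano's inequality applies.

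For the second term we construct two priors on models, one with $\beta_s^\star=0$ and one with $\beta_s^\star=b$, whose marginal laws of $y$ are within total variation distance $0.1$. Every test then has average error at least $0.45$ under one of the priors. If each prior gives mass at least $0.95$ to models that meet the signal condition, both assertions follow.

*Oscillating densities.* Two integrations by parts give, uniformly in $u$,

$$
J(u):=\int_{-\infty}^u\phi(w)\sin(\omega w)\,dw=-\frac{\phi(u)\cos(\omega u)}{\omega}+O(\omega^{-2}).
$$

Hence, if $\omega$ is large and $\cos(\omega q)=1$,

$$
J(q+\delta)\le-c/\omega\qquad\text{for }|\delta|\le1/\omega. \tag{15}
$$

Let $j_0=\kappa s/\log n$. Choose such an $\omega$ with $4n/j_0\le\omega^2\le16n/j_0$, which is possible for small $c_0$. Put

$$
b=\frac{c}{B\omega^2},\qquad\eta_i=\frac{\tau-\Phi(q+bx_{is})}{J(q+bx_{is})}.
$$

For small $c$, (15) gives $|\eta_i|\le\eta:=1/(4\omega)$. Since the sine is odd, $\phi(w)\{1+\eta_i\sin(\omega w)\}$ is a probability density. It lies between $\phi/2$ and $3\phi/2$, its Lipschitz constant is below one, and its $\tau$-quantile is exactly $q+bx_{is}$.

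*The two priors.* Let $Z$ consist of the first $s-1$ columns of $X$. Draw $\gamma\sim N(\gamma_0,(Z'Z)^{-1})$ and set $y=Z\gamma+w-q\mathbf 1$, where the $w_i$ are independent of each other and of $\gamma$.

- Under the first prior, the $w_i$ are standard normal, and $\beta_s^\star=0$.
- Under the second prior, the $w_i$ have the oscillating densities. The errors are then $w_i-q-bx_{is}$, and $\beta_s^\star=b$.

Conditions (A1) and (A2) hold in both cases. We take the entries of $\gamma_0$ so large that $\gamma$ meets the signal condition with probability at least $0.95$. This choice does not affect the distance between the marginal laws.

*The $\chi^2$ divergence.* The ratio of the marginal densities is $E_0[\mathcal L(w)\mid y]$, where $E_0$ refers to the first prior and $\mathcal L(w)=\prod_i\{1+\eta_i\sin(\omega w_i)\}$. Thus

$$
1+\chi^2=E_0[\mathcal L(w)\mathcal L(\tilde w)],
$$

where $w$ and $\tilde w$ are conditionally independent copies given $y$. They are jointly normal. Each has identity covariance, and their cross-covariance is $(I+\Pi)^{-1}=I-\Pi/2$. For $k,l\in\mathbb R^n$, it follows that

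$$
\operatorname{Var}(k'w-l'\tilde w)=\|k-l\|_2^2+k'\Pi l\ \ge\ \tfrac12\big(\|k-l\|_2^2+\|\Pi k\|_2^2+\|\Pi l\|_2^2\big).
$$

Expand $\mathcal L$ in the exponentials $e^{\mathrm i\omega k'w}$ with $k\in\{-1,0,1\}^n$. If $k$ has $|k|$ nonzero entries, its coefficient has modulus at most $(\eta/2)^{|k|}$. Let $A_k=(\eta/2)^{|k|}\exp(-\omega^2\|\Pi k\|_2^2/4)$. Using $2A_kA_l\le A_k^2+A_l^2$, we obtain

$$
1+\chi^2\le\sum_{k,l}A_kA_l\,e^{-\omega^2\|k-l\|_2^2/4}\le\Big(\sum_{j\in\mathbb Z}e^{-\omega^2j^2/4}\Big)^n\sum_kA_k^2 .
$$

The first factor is $1+O(1/n)$, because $\omega^2\ge8\log n$.

For the second factor, there are $2^j\binom nj$ vectors with $|k|=j$. If $1\le j\le j_0$, then (C2) gives $\exp(-\omega^2\|\Pi k\|_2^2/2)\le n^{-2j}$, so these vectors contribute at most $n^{-j}$. If $j>j_0$, they contribute at most

$$
\Big(\frac{en\eta^2}{2j}\Big)^j\le\Big(\frac e{128}\Big)^j,
$$

because $n\eta^2\le j_0/64$. Summing over $j\ge1$ gives $\chi^2\le0.03$ for large $n$. The total variation distance is at most $\frac12\sqrt{\chi^2}<0.1$. Finally, $b\ge cs/(Bn\log n)$. ∎

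### 4.6. Proof of Lemma 1

We use standard facts about sub-Gaussian matrices from Vershynin (2018).

The set of unit vectors with $\lambda_0\|v\|_1\le\kappa$ has Gaussian width at most $C\kappa\sqrt n$. The matrix deviation inequality therefore gives $\|Xv\|_2\le C\sqrt n$ on this set. For the lower bound, the Paley–Zygmund inequality gives $E\min(|x_i'v|,1)\ge c$ for all unit $v$. By symmetrization, contraction and the bounded differences inequality, the sample mean of $\min(|x_i'v|,1)$ deviates from its expectation by at most $C\kappa+o_P(1)$, uniformly on the set. These constants are absolute, so (C1) holds for a small $\kappa$.

Let $Z$ consist of the first $s-1$ columns. Condition (C2) is empty if $\kappa s<\log n$. Otherwise, the restricted isometry property of $Z'$ gives $\|Z'k\|_2^2\ge s\|k\|_2^2/4$ for all $k$ with at most $\kappa s/\log n$ nonzero entries, except with probability $2e^{-cs}$. Also $\|Z\|_{\rm op}^2\le Cn$ with probability tending to one. Since $\|\Pi k\|_2\ge\|Z'k\|_2/\|Z\|_{\rm op}$, this proves (C2).

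Finally, each $s\times(s+1)$ submatrix of $X$ has operator norm at most $C(\sqrt s+\sqrt t)$ with probability at least $1-2e^{-t}$. At most $n^sp$ submatrices enter the definition of $M$. Take $t=s\log n+2\log p$. ∎

### 4.7. Proof of Theorem 6

*The design.* Let $k$ be the largest power of two below $s$, so that $k\ge s/2$. Let $W$ be a $k\times k$ Hadamard matrix, and put $m=\lfloor n/(2k)\rfloor$ and $n_1=mk\in[n/4,n/2]$. The design has two blocks of rows.

- In the first $n_1$ rows, columns $1,\dots,k$ consist of $m$ stacked copies of $W$, column $k+1$ equals one, and all other entries are zero.
- The remaining rows form a sign matrix that satisfies the inequalities in (C1), with column $k+1$ then replaced by zero. Such a matrix exists by Lemma 1.

We check (C1) with a smaller absolute constant. The upper bound follows from the triangle inequality and $W'W=kI$. For the lower bound, let $v^-$ be $v$ with coordinate $k+1$ set to zero. If $\|v^-\|_2\ge\|v\|_2/10$, then $v^-$ lies in the cone for the second block, and that block gives the bound. Otherwise the first block gives

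$$
n^{-1}\|Xv\|_1\ge\tfrac14(|v_{k+1}|-\|v^-\|_2)\ge\|v\|_2/5 .
$$

The term $\lambda_0$ is now handled as in Section 4.5, and we use the same testing argument for the other term.

*The two priors.* Choose $\omega$ with $\cos(\omega q)=1$ and with $\omega^2$ between $Cn\log n/s$ and $4Cn\log n/s$, for a large $C$. Let $q_\pm$ be the $\tau$-quantiles of the densities $\phi(w)\{1\pm\frac12\sin(\omega w)\}$. Their distribution functions are $\Phi\pm J/2$, and both densities are at most one. Hence $|q_\pm-q|\le1$ for large $\omega$, and (15) gives

$$
b:=q_+-q_-\ge c/\omega\ge c\sqrt{s/(n\log n)}.
$$

Let $\Lambda_+=(2\pi/\omega)\mathbb Z^k$ and $\Lambda_-=\Lambda_++(\pi/\omega)\mathbf 1$. Under the prior with sign $\pm$, draw $u\in\Lambda_\pm$ with probability proportional to $\exp(-m\|u-W\gamma_0\|_2^2/2)$, and set $\gamma=W^{-1}u$. As before, we take the entries of $\gamma_0$ large.

Let $Z$ consist of the first $k$ columns of $X$, and set $\tilde y=Z\gamma+w$. The $w_i$ are independent, with density $\phi(w)\{1\pm\frac12\sin(\omega w)\}$ in the first block and $\phi$ in the second. The response is $y_i=\tilde y_i-q_-$ in the first block and $y_i=\tilde y_i-q$ in the second. Both priors satisfy (A1). The coefficient $\beta^\star_{k+1}$ equals zero under the minus sign and $b$ under the plus sign.

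*The marginal laws.* For $u\in\Lambda_\pm$ and every coordinate $j$,

$$
\pm\sin\{\omega(\tilde y_i-u_j)\}=\sin(\omega\tilde y_i).
$$

The oscillating factor is therefore the same under both priors and does not involve $u$. With $\phi_n$ the standard normal density on $\mathbb R^n$, the marginal density of $\tilde y$ is

$$
\prod_{i\le n_1}\Big\{1+\tfrac12\sin(\omega\tilde y_i)\Big\}\cdot
\frac{\sum_{u\in\Lambda_\pm}e^{-m\|u-W\gamma_0\|_2^2/2}\,\phi_n(\tilde y-ZW^{-1}u)}{\sum_{u\in\Lambda_\pm}e^{-m\|u-W\gamma_0\|_2^2/2}} .
$$

In both sums, the summand is a Gaussian function of $u$ whose precision matrix is at most $(Cn/s)I$. By the Poisson summation formula, each sum equals the corresponding integral times $(\omega/2\pi)^k(1+\epsilon)$, where

$$
|\epsilon|\le\Big(\sum_{j\in\mathbb Z}e^{-c\omega^2sj^2/n}\Big)^k-1=O(1/n)
$$

uniformly in $\tilde y$. The integrals do not depend on the sign. The ratio of the two marginal densities is thus $1+O(1/n)$ everywhere, and their total variation distance is below $0.1$. ∎

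## References

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *Adv. Neural Inf. Process. Syst.* **34**.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* **39**.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46**.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**, 819–849.

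Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *J. Econometrics* **218**.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. Ser. B* **87**.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* **232**.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73**.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* **45**.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* **37**.

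Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* **40**.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *J. R. Stat. Soc. Ser. B* **84**.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**.

Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Amer. Statist. Assoc.* **107**.

Welsh, A. H. (1989). On M-processes and M-estimation. *Ann. Statist.* **17**.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**.

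Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* **36**.
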